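\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{A Short Proof of Wilks's Theorem for Empirical Likelihood in Nonparametric Functional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We give a short proof of Lian's version of Wilks's theorem for kernel regression with strongly mixing functional data. One characteristic function computation yields both the central limit theorem and the law of large numbers that are needed. There is no blocking, no truncation and no Lagrange multiplier, and several of the original hypotheses become unnecessary. The printed statement needs a correction. Apart from degenerate cases, it is true when the mixing coefficients are $O(l^{-a})$ for some $a>6$. For slower mixing we prove it under standard moment conditions missing from the original list, and we show by a counterexample that it can fail without them.

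\medskip
\noindent\textbf{Keywords:} Characteristic function; Empirical likelihood; Functional data; Strong mixing; Wilks's theorem.

\section{Introduction}
When the covariate in a regression problem is a curve, the regression function is commonly estimated by a kernel average of the responses \citep{ferraty06}. \citet{masry05} proved that this estimator is asymptotically normal for strongly mixing data. \citet{lian09} combined it with the empirical likelihood of \citet{owen88} to obtain confidence intervals that need no variance estimate. The main result of that paper, its Theorem 1, says that the likelihood ratio statistic has a $\chi^2_1$ limit.

Lian's argument has three ingredients. The first is a central limit theorem for the estimating function. Its proof is omitted, with a reference to Masry's, which splits the sample into large and small blocks, discards the small ones, decouples the large ones, and truncates the responses to check Lindeberg's condition. This route is still in use; see \citet{schafgans26}. The second is a law of large numbers for the squared summands. It is attributed to the ergodic theorem, although the summands change with the sample size. The third is the general theorem of \citet{hjort09} on empirical likelihood ratios.

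We replace all three by two short lemmas. Let $w_j$ be the normalized summands and put $z_j=\exp\{\ii(sw_j+tw_j^2)\}$. Then $|z_j|=1$ and $|z_j-1|\le C|w_j|$. These two facts bound $E\prod z_j-\prod Ez_j$ by the same sum that one meets when computing the variance of $\sum w_j$. Hence $\sum w_j$ and $\sum w_j^2$ behave jointly as they do for independent data. The likelihood ratio is then bounded on one side by an explicit choice of weights and on the other by the arithmetic-geometric mean inequality. The only result on dependent variables that we quote is Davydov's covariance inequality.

The closest earlier work is on Lindeberg's method for dependent variables \citep{rio95}, which \citet{coulon00}, \citet{elmachkouri11} and \citet{elmachkouri20} used to avoid blocks for kernel estimators. Our Lemma \ref{lem:1} telescopes twice. The first telescoping is that of \citet[Lemma 3]{bardet08}, and the second, over the past, is Rio's device. What we add is their application to the above $z_j$, with the Taylor expansion postponed until the dependence has been removed. Neither the remainders nor the squares then need an estimate of their own under dependence. Deterministic bounds in the spirit of Lemma \ref{lem:2} were obtained through the Lagrange multiplier by \citet[Section 5]{peng13}. Our lower bound is weak duality, and the weights in our upper bound are those of Euclidean likelihood \citep{owen01}.

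Lian's Theorem 1 is false under the printed hypotheses alone, so some correction is unavoidable. Section 2 states the theorem with the correction and shows why it is needed. It also explains why we do not extend the proof to Lian's bias-corrected statistic. Section 3 concludes. The conditions and proofs are in the Appendix, where the proof of the main theorem ends with Lemma \ref{lem:2}; what follows that lemma concerns only the hypotheses and the bias correction.

\section{Wilks's theorem for nonparametric functional regression}
\subsection{Nonparametric functional model}
The observations $(X_j,Y_j)$ form a strictly stationary sequence of copies of $(X,Y)$, where $Y$ is real and $X$ lies in a space with a semi-metric $d$. Write
\[r(x)=E(Y|X=x),\qquad \sigma^2(x)=\operatorname{Var}(Y|X=x).\]
Fix a point $x_0$, a kernel $K\ge0$ and bandwidths $h=h_n$. Let $I_j$ be the indicator of $\{d(X_j,x_0)\le h\}$ and set
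\[K_j=K(d(X_j,x_0)/h),\qquad \phi(h)=EI_1,\qquad \psi(h)=\sup_{j\ne k}EI_jI_k.\]
The Nadaraya-Watson estimator is $\hat r(x_0)=\sum_jK_jY_j/\sum_jK_j$, and its population counterpart is $\mu_0=EK_1Y_1/EK_1$.

Throughout we assume
\[\sigma^2(x_0)>0\qquad\mbox{and}\qquad \phi(h)\to0\ \mbox{ as }h\to0.\]
Both assumptions are tacit in \citet{lian09}. The first excludes $Y\equiv0$, for which the statistic below is zero. The second excludes $X\equiv x_0$, for which the statistic is the ordinary empirical likelihood of a time series mean and the $\chi_1^2$ limit generally fails \citep{kitamura97}.

\subsection{Empirical likelihood inferences}
The empirical likelihood ratio at $\mu$ is
\[LR_n(\mu)=\max\Big\{\prod_{j=1}^n np_j:\ p_j\ge0,\ \sum_jp_j=1,\ \sum_jp_jK_j(Y_j-\mu)=0\Big\},\]
with $\max\emptyset=0$, and $lr_n(\mu)=-2\log LR_n(\mu)$. In the Appendix, (c0)--(c9) are Lian's conditions and (c10) is the correction.

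\begin{theorem}\label{th:1}
Assume (c1)--(c3), (c5), (c6) and (c10), and let $h\to0$ and $n\phi(h)\to\infty$.

(a) The statistic $lr_n(\mu_0)$ converges in distribution to $\chi_1^2$.

(b) So does $lr_n(r(x_0))$, provided that $nh^{2\beta}\phi(h)\to0$ for the H\"older exponent $\beta$ of (c2).
\end{theorem}

These are the two conclusions of Lian's Theorem 1, which assumes (c0)--(c8). We do not need the feasibility condition (c0), the small ball limit (c4), the blocking condition (c7) or the last part of (c8).

Condition (c10) holds automatically if the mixing condition (c6) is satisfied with $\nu\le5/2$, which is the case when the mixing coefficients are $O(l^{-a})$ for some $a>6$. It also holds automatically for bounded responses. Otherwise it asks for a conditional moment of order $\nu$ and a joint conditional moment of two responses. Conditions of this kind belong to the result of \citet{masry05} that Lian invokes, with the joint condition placed on a signed product. The next theorem shows that the signed form also suffices, and that the threshold $5/2$ is exact.

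\begin{theorem}\label{th:2}
(a) Theorem \ref{th:1} remains true if $(1+|Y_j|)(1+|Y_k|)$ is replaced by $(Y_j-r(x_0))(Y_k-r(x_0))$ in (c10).

(b) For every $\nu>5/2$ there is a model as in Section 2.1 that satisfies (c0)--(c8) with this $\nu$, has $nh^{2\beta}\phi(h)\to0$ and $\mu_0=r(x_0)$, and yet has $lr_n(\mu_0)\to\infty$ in probability.
\end{theorem}

\subsection{Bias-corrected empirical likelihood}
Lian also considers the statistic $lr_n^*$ obtained on replacing $Y_j$ by $Y_j-\hat r(X_j)+\hat r(x_0)$, with the same bandwidth throughout. Theorem 2 of that paper asserts a $\chi_1^2$ limit for it, and the result on partially linear models is deduced from this. However, the correction changes the variance of the sum without changing the limit of the sum of squares. \citet[Theorem 1]{fang25} established this effect for local polynomial smoothers. Here is an explicit instance in the present setting.

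\begin{theorem}\label{th:3}
There is a model with independent observations that satisfies (c0)--(c10) and in which $lr_n^*(r(x_0))$ converges in distribution to $\frac{149}{105}\chi_1^2$.
\end{theorem}

In that model the nominal $95\%$ interval has limiting coverage of about $90\%$.

\section{Conclusions}
For kernel-weighted estimating equations, the covariance bound that makes dependence vanish from the variance also makes it vanish from the joint characteristic function of the sum and the sum of squares. Together with a deterministic inequality, this proves Wilks's theorem. No block length has to be chosen, so no condition linking the bandwidth to the mixing rate arises.

\section*{Appendix: Proofs}
We keep the numbering of \citet{lian09}, but write $\beta$ for the H\"older exponent and reserve $\alpha(l)$ for the strong mixing coefficients of $(X_j,Y_j)$.
\begin{itemize}
\item[(c0)] The likelihood ratio under consideration is positive with probability tending to one.
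\item[(c1)] $K$ vanishes outside $[0,1]$ and is differentiable on $[0,1]$. For some $c>0$, either $K\ge c$ on $[0,1]$, or $K'\le-c$ on $[0,1]$ and $\int_0^u\phi(v)\,dv>cu\phi(u)$ for small $u>0$.
\item[(c2)] $|r(x)-r(x')|\le Cd(x,x')^\beta$, and $\sigma^2$ is continuous near $x_0$.
\item[(c3)] $E(|Y|^3|X=x)$ is bounded near $x_0$. (Lian also requires compactly supported covariates. We do not use this, but our counterexamples satisfy it.)
\item[(c4)] $\phi(hs)/\phi(h)$ has a limit as $h\to0$, for each $s\in[0,1]$.
\item[(c5)] $\psi(h)\le C\phi(h)^2$.
\item[(c6)] $\sum_ll^\gamma\alpha(l)^{1-2/\nu}<\infty$, where $\nu>2$ and $\gamma>1-2/\nu$.
\item[(c7)] $(n/\phi(h))^{1/2}\alpha(v_n)\to0$ for some $v_n\to\infty$ with $v_n^2=o(n\phi(h))$.
\item[(c8)] $h\to0$, $n\phi(h)\to\infty$ and $nh^{2\beta}\phi(h)=O(1)$.
\item[(c9)] $K$ has no discontinuity in $(0,\infty)$.
\item[(c10)] For the $\nu$ of (c6), either (i) $\nu\le5/2$, or (ii) both
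\[E(|Y|^\nu|X=x)\quad\mbox{and}\quad E\{(1+|Y_j|)(1+|Y_k|)\,|\,X_j=x,X_k=x'\}\]
are bounded for $x,x'$ near $x_0$, uniformly in $j\ne k$.
\end{itemize}

Below, $n$ is large, $\phi=\phi(h)$, and $c,C$ are positive constants independent of $n$. For complex variables, $\Cov(U,V)$ means $EUV-EU\,EV$. We use the inequality of \citet{davydov68}: if $U$ is a function of the observations up to time $j$, and $V$ of those from time $j+l$ on, then
\begin{equation}\label{eq:dav}
|\Cov(U,V)|\le C\alpha(l)^{1-1/p-1/q}\|U\|_p\|V\|_q
\end{equation}
for $p,q\in(1,\infty]$ with $1/p+1/q<1$, where $C$ is an absolute constant.

\bigskip
\noindent\textit{Proof of Theorem \ref{th:1}.}
Let $\mu=\mu_0$ in part (a) and $\mu=r(x_0)$ in part (b). Put
\[\sigma_n^2=nEK_1^2(Y_1-\mu)^2,\quad w_j=\frac{K_j(Y_j-\mu)}{\sigma_n},\quad S=\sum_{j=1}^nw_j,\quad Q=\sum_{j=1}^nw_j^2,\]
and $D_j=I_j(1+|Y_j|)$.

\medskip
Step 1. We estimate a single summand. Condition (c1) gives $K_j\le CI_j$ and $EK_1\ge c\phi$. In its second case, the latter holds because $K(s)\ge c(1-s)$ on $[0,1]$, so that $EK_1\ge ch^{-1}\int_0^h\phi(v)\,dv$. By (c2) and the Cauchy-Schwarz inequality,
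\[\sigma_n^2\ge nEK_1^2\sigma^2(X_1)\ge cn(EK_1)^2/\phi\ge cn\phi.\]
Also $\mu_0=EK_1r(X_1)/EK_1=r(x_0)+O(h^\beta)$. Hence $|w_j|\le CD_j/\sqrt{n\phi}$, and $nEw_1=n(\mu_0-\mu)EK_1/\sigma_n$ is zero in (a) and $O(h^\beta\sqrt{n\phi})$ in (b). With (c3), we have in both cases
\begin{equation}\label{eq:one}
nEw_1\to0,\qquad nEw_1^2=1,\qquad nE|w_1|^3\le C(n\phi)^{-1/2}\to0.
\end{equation}

Step 2. We find the joint limit of $S$ and $Q$. Fix real $s,t$ and let $z(w)=\exp\{\ii(sw+tw^2)\}$. For all real $w$,
\[|z(w)-1|\le C|w|,\qquad |z(w)-1-\ii sw-(\ii t-s^2/2)w^2|\le C|w|^3,\]
by Taylor's formula if $|w|\le1$ and because $|z(w)|=1$ otherwise. The first bound lets us apply Lemma \ref{lem:1} below to $z_j=z(w_j)$. The second bound and (\ref{eq:one}) then give
\[Ee^{\ii(sS+tQ)}=(Ez_1)^n+o(1)=\Big(1+\frac{\ii t-s^2/2+o(1)}{n}\Big)^n+o(1)\to e^{\ii t-s^2/2}.\]
Thus $S\to N(0,1)$ in distribution and $Q\to1$ in probability.

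\medskip
Step 3. By (\ref{eq:one}), $E\max_j|w_j|^3\to0$. Lemma \ref{lem:2}(b) below therefore gives $lr_n(\mu)=S^2/Q+o_p(1)$, which converges in distribution to $\chi_1^2$.\hfill$\square$

\begin{lemma}\label{lem:1}
Under the assumptions of Theorem \ref{th:1}, let $z_j=f_n(X_j,Y_j)$ satisfy $|z_j|\le1$ and $|z_j-1|\le CD_j/\sqrt{n\phi}$. Then $E(z_1\cdots z_n)-(Ez_1)^n\to0$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:1}.}
Let $\Pi_k=z_1\cdots z_k$ and $\Pi_0=1$. Since
\[E\Pi_k-Ez_1\,E\Pi_{k-1}=\Cov(\Pi_{k-1}-1,z_k-1),\qquad \Pi_{k-1}-1=\sum_{j<k}\Pi_{j-1}(z_j-1),\]
and $|Ez_1|\le1$, we have
\begin{equation}\label{eq:tel}
|E\Pi_n-(Ez_1)^n|\le\sum_{1\le j<k\le n}\big|\Cov\big(\Pi_{j-1}(z_j-1),\,z_k-1\big)\big|.
\end{equation}
The factor $\Pi_{j-1}$ is harmless, since it has modulus at most one and depends only on observations before time $j$.

Take $(p,\theta)=(3,1/3)$ in case (i) of (c10) and $(p,\theta)=(\nu,1)$ in case (ii). By (c3), (c5) and (c10),
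\begin{equation}\label{eq:mom}
ED_j\le C\phi,\qquad ED_j^p\le C\phi,\qquad ED_jD_k\le C\phi^{1+\theta}\quad(j\ne k),
\end{equation}
where in case (i) the last bound is H\"older's inequality $ED_jD_k\le\|D_1\|_3^2\,\psi(h)^{1/3}$. Let $\delta=1-2/p$. We estimate a term of (\ref{eq:tel}) with $k-j=l$ in two ways: by $C\{ED_jD_k+(ED_1)^2\}/(n\phi)$, and by (\ref{eq:dav}) with $q=p$. This shows that it is at most $C\Delta_l(\theta,\delta)/n$, where
\[\Delta_l(\theta,\delta)=\min\{\phi^\theta,(\alpha(l)/\phi)^\delta\}.\]
In both cases $1/\theta+1/\delta\le1+\nu/(\nu-2)$, so it remains to check that, for positive $\theta$ and $\delta$,
\begin{equation}\label{eq:sum}
\sum_{l\ge1}\Delta_l(\theta,\delta)\to0\qquad\mbox{whenever}\qquad\frac1\theta+\frac1\delta\le1+\frac{\nu}{\nu-2}.
\end{equation}
Each term tends to zero with $\phi$. A minimum is at most any weighted geometric mean, so $\Delta_l(\theta,\delta)\le\alpha(l)^{1/(1/\theta+1/\delta)}$. This is summable, because (c6) and the monotonicity of $\alpha$ give $\alpha(l)=O(l^{-a})$ with $a=(1+\gamma)\nu/(\nu-2)>1+\nu/(\nu-2)$. Dominated convergence proves (\ref{eq:sum}).\hfill$\square$

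\begin{lemma}\label{lem:2}
Let $w_1,\ldots,w_n$ be real numbers with sum $S$ and sum of squares $Q>0$. Let $\ell$ be the infimum of $-2\sum_j\log(np_j)$ over probability vectors with $\sum_jp_jw_j=0$.

(a) If $1+\lambda w_j>0$ for all $j$, then $\ell\ge2\sum_j\log(1+\lambda w_j)$.

(b) If $\rho=|S|\max_j|w_j|/Q\le1/2$, then $|\ell-S^2/Q|\le2\rho S^2/Q$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:2}.}
(a) For any admissible $p$, the nonnegative numbers $np_j(1+\lambda w_j)$ have mean one, so their product is at most one.

(b) Put $u_j=w_jS/Q$ and $T=S^2/Q$, so that $|u_j|\le\rho$ and $\sum_ju_j=\sum_ju_j^2=T$. The weights $p_j=(1-u_j)/(n-T)$ are admissible. Using (a), these weights, and $n\log(1-T/n)\le-T$, we get
\[2\sum_j\log(1+u_j)\le\ell\le-2\sum_j\log(1-u_j)-2T.\]
Since $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, both bounds are within $2\rho T$ of $T$.\hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem \ref{th:2}.}
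(a) Only Step 2 above needs attention. After shifting $Y$ we may assume $r(x_0)=0$. Fix $M\ge1$ and write $F_j=K_jY_j=B_j+R_j$, where
\[R_j=K_j\big(Y_j1_{\{|Y_j|>M\}}-e_n\big),\qquad e_n=E\big(K_1Y_11_{\{|Y_1|>M\}}\big)/EK_1.\]
Then $ER_j=0$, and (c3) gives $|e_n|\le C/M^2$, $ER_j^2\le C\phi/M$ and $|B_j|\le CMI_j$, with $C$ independent of $M$. For $k-j=l\ge1$,
\[\Cov(R_j,R_k)=\Cov(F_j,F_k)-\Cov(B_j,F_k)-\Cov(R_j,B_k).\]
By the signed condition, (c5) and (\ref{eq:dav}), the first covariance on the right has modulus at most $C\phi\Delta_l(1,1-2/\nu)$. For the other two, use (\ref{eq:dav}) with exponents $\infty$ and $\nu$, together with the bound $EI_jD_k\le\psi(h)^{1-1/\nu}\|D_1\|_\nu\le C\phi^{2-1/\nu}$, valid for all $j\ne k$. Their moduli are therefore at most $CM\phi\Delta_l(1-1/\nu,1-1/\nu)$. Both pairs of exponents satisfy the condition in (\ref{eq:sum}).

Let $S'$ and $Q'$ be the sum and the sum of squares of $w_j'=w_j-R_j/\sigma_n$. The preceding bounds and the Cauchy-Schwarz inequality give
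\[\limsup_nE(S-S')^2\le C/M,\qquad |EQ'-1|\le E|Q-Q'|\le C/\sqrt M.\]
Now $Ew_1'=Ew_1$ and $|w_j'|\le CMI_j/\sqrt{n\phi}$. Moreover (\ref{eq:mom}) holds for $I_j$ in place of $D_j$, with $(p,\theta)=(\nu,1)$. The proofs of Lemma \ref{lem:1} and Step 2 thus apply to $w_j'$ and show that
\[Ee^{\ii(sS'+tQ')}-\exp\{(\ii t-s^2/2)EQ'\}\to0.\]
Letting $n\to\infty$ and then $M\to\infty$ recovers the conclusion of Step 2.

\medskip
(b) We create rare long stretches on which the covariates are near $x_0$ and the responses share one large value. Heavy-tailed durations are a classical source of counterexamples under mixing; see \citet{doukhan94}.

\medskip
Step 1. We construct the model. Since $\nu>5/2$, we can choose $a\in(5,6)$ with $a>1+\nu/(\nu-2)$. Since $a<6$, we can then choose $b$ and $\kappa$ with
\[2b<a,\qquad a+1<\kappa<2+5b/3.\]
These inequalities force $b>12/5$ and $\kappa<7$, so $2b<\kappa<3b$.

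Take three independent i.i.d.\ sequences indexed by the integers: positive integers $A_j$ with $P(A_j\ge k)=k^{-a-1}$, standard normal variables $\eta_j$, and variables $U_j$ with density $g(u)=(1-|u|)_+$. Say that $j$ \emph{covers} $i$ if $j\le i<j+A_j$. Each $i$ covers itself and is almost surely covered by finitely many $j$. Let $L_i$ be the largest $A_j$ among these, and $J_i$ the last of them to attain it. The sequence
\[X_i=L_i^{-b}U_i\in[-1,1],\qquad Y_i=L_i^{b/3}\eta_{J_i}\]
is stationary and ergodic. Use the ordinary distance, $x_0=0$, $K=1_{[0,1]}$, $m=\lceil n^{1/\kappa}\rceil$ and $h=m^{-b}$. Then $r\equiv0$, $\mu_0=0$, and $K_i=1$ whenever $L_i\ge m$.

\medskip
Step 2. We verify the conditions. We have $P(L_1=k)\le kP(A_1=k)=O(k^{-a-1})$, so $EL_1^{2b}<\infty$. Hence, for $0\le p\le3$, the function
\[f_p(x)=E\{L_1^{b+pb/3}g(L_1^bx)\}\]
is continuous, and it is positive at zero. The density of $X$ is $f_0$, and $E(|Y|^p|X=x)=E|\eta_1|^pf_p(x)/f_0(x)$. This gives $\phi(h)\sim2f_0(0)h$, $\sigma^2(0)>0$, and (c1)--(c4) with $\beta=1$. Conditioning on $(A_j)$ and using the Cauchy-Schwarz inequality gives $\psi(h)\le4h^2EL_1^{2b}$, which is (c5).

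Unless some $j\le0$ covers $l$, the observations from time $l\ge1$ on agree with those built from positive indices alone, and the latter are independent of the observations up to time $0$. Thus $\alpha(l)\le2\sum_{k>l}k^{-a-1}=O(l^{-a})$, and (c6) holds by the choice of $a$. Since $1/3<b/\kappa<1/2$, we have (c7) with $v_n=\lceil n^{1/4}\rceil$, as well as (c8) and $nh^2\phi\to0$.

Call $j$ \emph{long} if $A_j\ge m$. To check (c0), fix $q$ and cut $\{1,\ldots,n\}$ into $2q$ nearly equal intervals. As $nm^{-a-1}\to\infty$, with probability tending to one each contains a long index $i$, and for it $K_i=1$. As $EL_1<\infty$, we have $\max_{i\le n}L_i=o_p(n)$. So, with probability tending to one, the long indices chosen from alternate intervals have distinct $J_i$, and their responses have independent symmetric signs given $(A_j)$. The numbers $K_iY_i$ therefore take both signs with probability at least $1-2^{1-q}-o(1)$. Since $q$ is arbitrary, (c0) follows.

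\medskip
Step 3. We show that the statistic diverges. Let $j_0$ be the first positive long index. With probability tending to one, $j_0\le n-m$, no long $j\le0$ covers $1$, and no index in $(j_0,j_0+m)$ is long. Indeed, the last two events fail with probabilities at most $P(L_1\ge m)$ and $m^{-a}$. When all three occur, $J_i=j_0$ and $L_i\ge m$ for $j_0\le i<j_0+m$. Given $(A_j)$ and $(U_j)$, the sum $\sum_iK_iY_i$ is then centered normal with variance at least $m^{2+2b/3}$, whereas $nh\le m^{\kappa-b}=o(m^{2+2b/3})$.

Put $w_i=K_iY_i/\sqrt{nh}$. We have just shown that $|S|\to\infty$ in probability, while (c3) gives $EQ=O(1)$ and $E\max_i|w_i|^3\to0$. When $\max_i|w_i|\le1/2$, Lemma \ref{lem:2}(a) with $\lambda=\operatorname{sign}S$ yields $lr_n(0)\ge2|S|-2Q$. Hence $lr_n(0)\to\infty$ in probability.\hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem \ref{th:3}.}
Let the $X_j$ be uniform on $[-1/2,1/2]$ and the $Y_j$ standard normal, all independent. Take $x_0=0$, $h=n^{-1/3}$ and $K(s)=1-s$ on $[0,1]$. Conditions (c1)--(c10) hold with $\beta=1$, and (c0) will follow from the limit obtained below. With $g(u)=(1-|u|)_+$ we have $K_j=g(X_j/h)$. Uniformly in $|u|\le2$,
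\[\frac1{nh}\sum_jg(X_j/h-u)\,(1,\;Y_j,\;K_j)\to(1,\;0,\;g*g(u))\quad\mbox{in probability}.\]
For fixed $u$ this follows from Chebyshev's inequality. It is uniform because the left side has Lipschitz constant at most $C(nh)^{-1}\sum_j(1+|Y_j|)1_{\{|X_j|\le3h\}}=O_p(1)$.

In particular $\sup_{|x|\le h}|\hat r(x)|=o_p(1)$. For $w_j=K_j\{Y_j-\hat r(X_j)+\hat r(0)\}/\sqrt{nh}$, it follows that $Q\to\int g^2=2/3$ and $\max_j|w_j|\to0$ in probability. Collecting the coefficients of $Y_j$ gives $S=(nh)^{-1/2}\sum_j\omega_jY_j$, where
\[\omega_j=2K_j-\sum_i\frac{K_i\,g((X_i-X_j)/h)}{\sum_kg((X_i-X_k)/h)}.\]
Here $\omega_j=0$ if $|X_j|>2h$, and otherwise $\omega_j=(2g-g*g)(X_j/h)+o_p(1)$ uniformly in $j$. Given the covariates, $S$ is thus centered normal, with variance converging in probability to
\[\int(2g-g*g)^2=4\cdot\frac23-4\cdot\frac{11}{20}+\frac{151}{315}=\frac{298}{315}.\]
The integrals are computed from $g*g(u)=2/3-u^2+|u|^3/2$ for $|u|\le1$ and $g*g(u)=(2-|u|)^3/6$ for $1\le|u|\le2$. By Lemma \ref{lem:2}(b), $lr_n^*(0)=S^2/Q+o_p(1)$, which converges in distribution to $\frac{149}{105}\chi_1^2$.\hfill$\square$

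\end{document}
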